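\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Nonlinearly preconditioned flows with inertia:\\
a sharp convergence criterion for convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when second-order versions of the nonlinearly preconditioned gradient flow converge. The systems considered include the heavy ball with nonlinear friction and the flow that preconditions a moving average of gradients. For every continuously differentiable convex cost on $\bR^n$ with a minimizer, the length of each trajectory is comparable to its initial distance from the solution set plus the distance over which friction alone would absorb its initial energy. The constants do not depend on the cost. The reference function is subject to a doubling condition near the origin, but need not be isotropic. Consequently, trajectories have finite length for all convex costs exactly when they do for the zero cost. In the isotropic case, the same criterion characterizes weak convergence in Hilbert spaces. For the friction $\|\dot x\|^{r-2}\dot x$, this extends Haraux's threshold $r<3$ from the real line to every dimension.
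\end{abstract}

\section{Introduction}
Momentum methods are commonly studied through damped mechanical systems. The basic model is the heavy ball with friction \cite{agr},
\begin{equation}\label{eq:classical}
\tau\ddot x+\dot x+\nabla f(x)=0,\qquad \tau>0,
\end{equation}
which becomes the gradient flow at $\tau=0$. Alvarez \cite{alvarez} proved that if $f$ is convex and has a minimizer, then every trajectory of \eqref{eq:classical} converges weakly to one.

Oikonomidis, Bodard, Quan and Patrinos \cite{source} recently analyzed the nonlinearly preconditioned gradient flow
\begin{equation}\label{eq:first}
\dot x=-\nabla\phi^*(\nabla f(x)),
\end{equation}
where $\phi$ is an even convex \emph{reference function} and $\phi^*$ is its conjugate. This flow models gradient clipping and normalization. For convex $f$, they showed that $\phi^*(\nabla f(x))$ decays like $1/t$. For \emph{isotropic} $\phi$, that is, a function of the Euclidean norm, they also controlled the distance to minimizers and the suboptimality gap. They left the second-order theory as future work.

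We consider two ways of adding inertia to \eqref{eq:first}. The \emph{momentum flow} preconditions an average of past gradients:
\begin{equation}\label{eq:M}
\dot x=-\nabla\phi^*(y),\qquad \tau\dot y=\nabla f(x)-y.
\end{equation}
This is the Hamiltonian descent system of \cite{hd}, and it is a smooth model of sign-based momentum methods \cite{signum,lion}. The \emph{heavy ball flow} uses $\phi$ as a dissipation potential:
\begin{equation}\label{eq:HB}
\tau\ddot x+\nabla\phi(\dot x)+\nabla f(x)=0.
\end{equation}
This is the closed-loop damping system of Attouch, Bo\c{t} and Csetnek \cite{abc}. Both systems reduce to \eqref{eq:first} at $\tau=0$, and to \eqref{eq:classical} for $\phi=\frac12\|\cdot\|^2$.

Alvarez's theorem does not hold for every $\phi$. On the real line with $\phi=|\cdot|^r/r$, Haraux showed that bounded trajectories of \eqref{eq:HB} converge for $2\le r<3$, whereas for $r\ge3$ they can cross an interval of minimizers forever \cite{haraux,hj,abc}. In higher dimensions, convergence is known under additional hypotheses, such as a unique minimizer \cite{hd}, dry friction \cite{abc}, or a {\L}ojasiewicz inequality whose exponent is compatible with the friction \cite{chergui,abc}. To our knowledge, the case of general convex costs has remained open even for $\phi=\|\cdot\|^r/r$ with $2<r<3$.

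The standard tools do not settle this question. Convex functions need not satisfy a Kurdyka--{\L}ojasiewicz inequality \cite{bdlm}. Outside Euclidean geometry, contractivity and Fej\'er monotonicity fail even without inertia \cite{os,rq}. The length bounds for Euclidean gradient curves \cite{mp,dddl,gbr} rest on self-contractedness, which inertial trajectories lack because they overshoot and oscillate.

We treat \eqref{eq:M} and \eqref{eq:HB} as instances of
\begin{equation}\label{eq:S}
\dot x=\nabla k(p),\qquad \dot p=-D(p)-\nabla f(x),
\end{equation}
with a kinetic energy $k$ and a friction force $D$.

\subsection{Contribution}
Let $F(e)$ be the size of the friction force at kinetic energy $e$, and let $E_0$ be the initial energy. We obtain the following results.
\begin{itemize}
\item For every convex cost on $\bR^n$ with a minimizer,
\[
\int_0^\infty\!\|\dot x\|\,dt\asymp
\dist(x_0,\argmin f)+\int_0^{E_0}\!\frac{de}{F(e)},
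\]
with constants independent of $f$ (Theorem~\ref{thm:main}). This requires no isotropy, level-boundedness, growth condition on $f$ or Lipschitz continuity of $\nabla f$. We are not aware of such an estimate even for \eqref{eq:classical}.
\item For isotropic systems, a new Lyapunov-type function shows that finiteness of the last integral implies weak convergence in any Hilbert space (Theorem~\ref{thm:iso}).
\item For \eqref{eq:M} and \eqref{eq:HB}, these results become necessary and sufficient integral tests on the reference function (Theorem~\ref{thm:test}). They also give rates for the suboptimality gap (Proposition~\ref{prop:rate}).
\end{itemize}

\subsection{Notation}
The norm $\|\cdot\|$ comes from the inner product $\langle\cdot,\cdot\rangle$. We write $\dist(x,K)$ for the distance to a set, $\conv$ for the convex hull and $u_+=\max\{u,0\}$. The relation $a\asymp b$ means $a/C\le b\le Ca$ for a constant $C$. The \emph{length} of a trajectory on a set $Q$ of times is $\int_Q\|\dot x\|\,dt$. Along a solution, we abbreviate $k(p(t))$ to $k$.

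\section{Energy estimates in continuous time}
We seek to minimize a convex function $f$, normalized so that $\min f=0$. The energy of a solution of \eqref{eq:S} starting at $(x_0,p_0)$ is
\[
E(t)=f(x(t))+k(p(t)),\qquad E_0=E(0).
\]
We suppose that $E_0>0$, since otherwise the solution is at rest.

\begin{assumption}\label{ass}
The data satisfy the following.
\begin{enumerate}
\item $f\in\cC^1(\bR^n)$ is convex and $\argmin f\neq\emptyset$.
\item $k\in\cC^1(\bR^n)$ is convex, with $k(0)=0<k(p)$ for $p\ne0$. The map $D:\bR^n\to\bR^n$ is continuous, and $\langle D,\nabla k\rangle\ge0$.
\item There are $\Lambda\ge1$ and a continuous nondecreasing function $F:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that whenever $k(p),k(q)\le E_0$,
\begin{align}
\|p\|\|\nabla k(q)\|&\le\Lambda\max\{k(p),k(q)\},\label{eq:a}\\
\langle D(p),\nabla k(p)\rangle&\ge F(k(p))\|\nabla k(p)\|,\label{eq:b}\\
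\|D(p)\|&\le\Lambda F(k(p)).\label{eq:c}
\end{align}
\end{enumerate}
\end{assumption}

Section~\ref{sec:ref} verifies these conditions for \eqref{eq:M} and \eqref{eq:HB}. We define the \emph{stopping distance} and the largest momentum at energy $e>0$ by
\[
\ell(e)=\int_0^e\frac{ds}{F(s)},\qquad \rho(e)=\max_{k(p)\le e}\|p\|.
\]
Note that $e/F(e)\le\ell(e)\le\infty$. For $0<e\le E_0$ and $\rho=\rho(e)$,
\begin{align}
k(p)\le e&\ \Rightarrow\ \|p\|\le\rho,\quad
 \|\nabla k(p)\|\le\Lambda e/\rho,\label{eq:slow}\\
k(p)\ge e&\ \Rightarrow\ \|p\|\le\tfrac{\rho}{e}k(p),\quad
 \|\nabla k(p)\|\ge e/\rho.\label{eq:fast}
\end{align}
The first line follows from \eqref{eq:a}. The second follows from convexity, which gives $k(ep/k(p))\le e$ and $k(p)\le\|p\|\|\nabla k(p)\|$.

The next proposition collects the facts about the dynamics that we need. The cross term $\langle p,x-z\rangle$ is a standard device \cite{alvarez,hd}.

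\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass}, system \eqref{eq:S} has a solution, and every solution extends to $[0,\infty)$. Along any solution,
\begin{equation}\label{eq:energy}
F(k)\|\dot x\|\le-\dot E\le\Lambda F(k)\|\dot x\|,
\end{equation}
and for every $z\in\bR^n$,
\begin{multline}\label{eq:virial}
E-f(z)\le-\tfrac{d}{dt}\langle p,x-z\rangle\\
+2\Lambda k+\Lambda F(k)\|x-z\|.
\end{multline}
If $x$ is bounded, then $E(t)\to0$.
\end{proposition}
\begin{proof}
Peano's theorem gives local solutions. They satisfy $\dot E=-\langle D(p),\nabla k(p)\rangle\le0$, so $k\le E_0$ and \eqref{eq:energy} holds. A convex function on $\bR^n$ with a unique minimizer is level-bounded. Hence $p$ and $\dot x$ are bounded, and solutions are global. By convexity of $f$,
\begin{multline}\label{eq:cross}
\tfrac{d}{dt}\langle p,x-z\rangle\le\langle p,\dot x\rangle-\langle D(p),x-z\rangle\\
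+f(z)-f(x).
\end{multline}
Substituting $f(x)=E-k$ and using \eqref{eq:a} and \eqref{eq:c} gives \eqref{eq:virial}.

Now let $z\in\argmin f$, suppose that $\|x-z\|\le R$, and fix $e\in(0,E_0]$. By \eqref{eq:fast} and \eqref{eq:energy}, the set of times with $k>e$ has finite measure. Averaging \eqref{eq:virial} over $[0,t]$ therefore gives $\lim E\le2\Lambda e+\Lambda RF(e)$. Let $e\to0$.
\end{proof}

\section{Paths through nested convex sets}
At time $t$, the trajectory lies in the convex set $\{f\le E(t)\}$, and these sets shrink. This section provides a geometric tool for such families. Following Manselli and Pucci \cite{mp} (see also \cite{dddl}), we measure progress by integrating support functions. We combine this with an induction on dimension, a strategy used for self-contracted curves in \cite{st}.

Fix points $\xi_0,\dots,\xi_N,z\in\bR^n$. Let
\[
K_i=\conv\{z,\xi_i,\dots,\xi_N\},\qquad
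\sigma_i(g)=\max_{\xi\in K_i}\langle g,\xi\rangle,
\]
and put $d_i=\dist(\xi_i,K_{i+1})$ and $s_i=\sum_{j<i}\|\xi_{j+1}-\xi_j\|$. Choose $g_i$ with
\[
\langle g_i,\xi_i\rangle-\sigma_{i+1}(g_i)=d_i,
\]
taking a unit vector if $d_i>0$ and $g_i=0$ otherwise. For a \emph{window} $I=\{a,\dots,b-1\}$ with $b\le N$, define
\begin{gather*}
S_I=\sum_{i\in I}d_i,\qquad L_I=s_b-s_a,\\
G_I=\conv(\{0\}\cup\{g_i\}_{i\in I}),\quad
H_I=\max_{G_I}(\sigma_a-\sigma_b).
\end{gather*}
Since $\sigma_i$ is nonincreasing in $i$, we have $d_i\le H_J\le H_I$ whenever $i\in J\subseteq I$.

\begin{lemma}\label{lem:geo}
For every $\varepsilon\in(0,1]$ there is $C=C(n,\varepsilon)$ such that $S_I\le\varepsilon L_I+CH_I$ for all windows $I$.
\end{lemma}
\begin{proof}
Call $I$ \emph{$(m,\delta)$-flat} if all $g_i$ with $i\in I$ lie within distance $\delta$ of one $m$-dimensional linear subspace. We prove by induction on $m$ that for each $\varepsilon$ there are $\delta,C>0$, depending only on $m$ and $\varepsilon$, such that the inequality holds on $(m,\delta)$-flat windows. The case $m=n$ is the lemma. For $m=0$ take $\delta=1/2$, which forces $S_I=0$.

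Let $\delta',C'$ be the constants for $m-1$ and $\varepsilon$, and put $B=C'+1$. Let $I$ be $(m,\delta)$-flat, where $\delta\le\delta'/2$ is chosen below. Denote by $P$ the orthogonal projection onto the corresponding subspace.

\emph{Step 1: partition.} Repeatedly remove from $I$ the shortest initial window that is not $(m-1,\delta')$-flat. This leaves at most one flat remainder. Each removed window becomes flat or empty when its last index is deleted. Hence every piece $J$ satisfies $S_J\le\varepsilon L_J+BH_J$. Call a removed window \emph{steep} if $BH_J>\varepsilon L_J$. Then
\begin{equation}\label{eq:partition}
S_I\le2\varepsilon L_I+BH_I+B\sum_{J\text{ steep}}H_J.
\end{equation}

\emph{Step 2: a monotone quantity.} For $\theta\in PG_I$, let
\[
u_i(\theta)=\min_{g\in G_I,\ Pg=\theta}
\bigl\{\sigma_i(g)-\langle g-\theta,\xi_i\rangle-\delta s_i\bigr\}.
\]
This is a bounded convex function of $\theta$. Since $\|g-Pg\|\le\delta$ on $G_I$, each expression in braces is nonincreasing in $i$, and it decreases by at most $H_I+2\delta L_I$ across $I$. The same is therefore true of $u_i(\theta)$.

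\emph{Step 3: decrease on a steep window.} Let $J=\{a,\dots,b-1\}$ be steep, and let $\bar g\in G_J$ attain $H_J>0$. Then $\sigma_a(\bar g)=\langle\bar g,\xi_j\rangle$ for some $j\in J$. The concave function $\psi(g)=\langle g,\xi_j\rangle-\sigma_b(g)$ satisfies $\psi(\bar g)=H_J$, $\psi(0)=0$ and
\[
\psi(g_i)\ge\langle g_i,\xi_j-\xi_i\rangle\ge-L_J\qquad(i\in J).
\]
With $\vartheta=\varepsilon/(4B)$, it follows that $\psi\ge H_J/2$ on the set $G'=(1-\vartheta)\bar g+\vartheta G_J\subseteq G_I$. For $g\in G'$ and $\theta=Pg$, we have $u_a(\theta)\ge u_j(\theta)\ge\langle\theta,\xi_j\rangle-\delta s_j$. Hence
\begin{align*}
u_a(\theta)-u_b(\theta)
&\ge\psi(g)+\langle g-\theta,\xi_b-\xi_j\rangle+\delta(s_b-s_j)\\
&\ge H_J/2.
\end{align*}

\emph{Step 4: integration.} Since $J$ is not $(m-1,\delta')$-flat, we can successively choose $m$ vectors $Pg_i$, $i\in J$, each at distance at least $\delta'/2$ from the span of the earlier ones. Thus $PG'$ has $m$-dimensional volume at least $v=(\vartheta\delta'/2)^m/m!$. The volume of $PG_I$ is at most $2^m$. Integrating the decrease of $u_i$ over $PG_I$ gives
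\[
\sum_{J\text{ steep}}H_J\le\frac{2^{m+1}}{v}(H_I+2\delta L_I).
\]
Choose $\delta$ so that $2^{m+2}B\delta\le\varepsilon v$. Then \eqref{eq:partition} gives the inequality with $3\varepsilon$ in place of $\varepsilon$. As $\varepsilon$ was arbitrary, the induction is complete.
\end{proof}

\begin{proposition}\label{prop:geo}
Let $Z_0\supseteq\dots\supseteq Z_N$ be convex subsets of $\bR^n$, with $\xi_i\in Z_i$ and $z\in Z_N$. Suppose that for some $\alpha\ge1$ and $\beta>0$,
\begin{equation}\label{eq:hyp}
s_b\le\alpha\sum_{i<b}\dist(\xi_i,Z_{i+1})+\beta\quad(1\le b\le N).
\end{equation}
Then $s_N\le C(n,\alpha)(\|\xi_0-z\|+\beta)$.
\end{proposition}
\begin{proof}
Translate so that $z=0$. Since $K_i\subseteq Z_i$, we have $s_b\le\alpha S_I+\beta$ for $I=\{0,\dots,b-1\}$. Moreover, $H_I\le\max_{j<b}\dist(\xi_j,K_b)$. Lemma~\ref{lem:geo} with $\varepsilon=1/(2\alpha)$ thus gives $\eta=\eta(n,\alpha)\in(0,1/2]$ such that
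\begin{equation}\label{eq:haus}
s_b\le\frac1{2\eta}\max_{j<b}\dist(\xi_j,K_b)+2\beta.
\end{equation}
In particular $s_N\le R/(2\eta)+2\beta$, where $R=\max_i\|\xi_i\|$. It remains to bound $R$.

Put $r_m=(2\|\xi_0\|+4\beta)\eta^{-m}$. For each $m\ge0$ with $r_m\le R$, let $b_m$ be the first index with $\|\xi_{b_m}\|\ge r_m$. Then $s_{b_m}-2\beta\ge r_m/2$. By \eqref{eq:haus}, there is a point $w_m=\xi_j$ with $j<b_m$ and
\[
\eta r_m\le\dist(w_m,K_{b_m})\le\|w_m\|<r_m.
\]
If $m'>m$, then $\|w_{m'}\|\ge r_m$, so $w_{m'}$ has index at least $b_m$. Hence $K_{b_m}$ contains the segment $[0,w_{m'}]$, including its point of norm $\|w_m\|$. It follows that the unit vectors $w_m/\|w_m\|$ are pairwise at least $\eta$ apart. There are at most $(3/\eta)^n$ such vectors, so $R\le r_0\eta^{-(3/\eta)^n}$.
\end{proof}

\section{Convergence guarantees for trajectories}
To use Proposition~\ref{prop:geo}, we must sample the trajectory at a suitable scale. The kinetic energy does not provide one, since it vanishes at turning points. We use instead the energy that is available within a short distance of the current position.

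Put $A=22\Lambda^2$. For a time $t$ with $E(t)>0$, consider
\[
\Theta_t(e)=\max_z\bigl\{E(t)-f(z)-AF(e)\|z-x(t)\|\bigr\}
\]
for $e>0$. This is a finite convex function of $F(e)$, and so it is continuous in $e$. It is nonincreasing and tends to $E(t)$ as $e\to0$. Hence there is a unique $\kappa(t)\in(0,E(t)/A]$ with $\Theta_t(\kappa(t))=A\kappa(t)$. The associated length scale is
\[
\lambda(t)=\kappa(t)/F(\kappa(t)).
\]
Writing $\kappa=\kappa(t)$, we have
\begin{align}
E(t)-f(z)&\le A\kappa+AF(\kappa)\|z-x(t)\|,\label{eq:P1}\\
\kappa(t')&\le\kappa+F(\kappa)\|x(t')-x(t)\|\label{eq:P2}
\end{align}
for all $z$ and all $t'\ge t$ with $E(t')>0$. The first inequality holds by definition. If $e$ denotes the right-hand side of \eqref{eq:P2}, then \eqref{eq:P1} and the triangle inequality give $\Theta_{t'}(e)\le Ae$, which proves the second.

The next lemma shows that traveling a distance $2\lambda$ costs a fixed fraction of $\kappa$.

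\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass} hold, and let $t_0\le t_1$ with $E(t_0)>0$. If $E(t_0)-E(t_1)\le\kappa(t_0)/A$, then the length on $[t_0,t_1]$ is less than $2\lambda(t_0)$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(t_0)$, $\lambda=\lambda(t_0)$ and $\rho=\rho(\kappa)$. There is a point $z$ with
\[
\|z-x(t_0)\|\le\lambda,\qquad E(t_0)-f(z)\ge A\kappa.
\]
Indeed, take a maximizer in the definition of $\Theta_{t_0}(\kappa)$. If it is farther than $\lambda$ from $x(t_0)$, replace it by the point at distance $\lambda$ on the segment joining them. The second inequality then holds because $E(t_0)-f$ is concave and is nonnegative at $x(t_0)$.

Suppose that the claim fails. Decreasing $t_1$, we may assume that the length equals $2\lambda$. On $[t_0,t_1]$ we then have
\[
\|x-z\|\le3\lambda,\quad E-f(z)\ge(A-1)\kappa,\quad k\le3A\kappa,
\]
where the last bound is \eqref{eq:P1} applied to the point $x(t)$.

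Let $Q$ be the set of times in $[t_0,t_1]$ with $k>\kappa$. By \eqref{eq:energy}, $\int_QF(k)\|\dot x\|\le\kappa/A$. By \eqref{eq:fast}, on $Q$ we have $\|\dot x\|\ge\kappa/\rho$ and $k\le\|p\|\|\dot x\|\le3A\rho\|\dot x\|$. Therefore
\begin{equation}\label{eq:Q}
\int_Q\|\dot x\|\le\frac\lambda A,\quad
\int_QF(k)\le\rho,\quad \int_Qk\le3\rho\lambda.
\end{equation}

The compact set $[t_0,t_1]\setminus Q$ thus carries length at least $\lambda$. Let $t'$ and $t''$ be its first and last points, and put $\Delta=t''-t'$. The speed bound in \eqref{eq:slow} gives $\rho\lambda\le\Lambda\kappa\Delta$.

Now integrate \eqref{eq:virial} over $[t',t'']$. The boundary terms contribute at most $6\rho\lambda$. Outside $Q$, the last two terms add up to at most $5\Lambda\kappa$. Their integral over $Q$ is at most $9\Lambda\rho\lambda$ by \eqref{eq:Q}. Hence
\[
(A-1)\kappa\Delta\le5\Lambda\kappa\Delta+15\Lambda\rho\lambda
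\le20\Lambda^2\kappa\Delta.
\]
Since $\Delta>0$, this contradicts $A=22\Lambda^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and put
\[
R_0=\dist(x_0,\argmin f)+\ell(E_0)\in(0,\infty].
\]
There is a constant $C$, depending only on $n$ and $\Lambda$, such that every solution of \eqref{eq:S} satisfies
\begin{equation}\label{eq:main}
\frac{R_0}{2\Lambda}\le\int_0^\infty\|\dot x(t)\|\,dt\le CR_0.
\end{equation}
In particular, the length is finite if and only if $\ell(E_0)<\infty$. In that case $x(t)$ converges to a minimizer of $f$ and $p(t)\to0$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Suppose that the length $L$ is finite. Then $x$ converges, and $E\to0$ by Proposition~\ref{prop:basic}. So $p\to0$, the limit of $x$ is a minimizer, and $L\ge\dist(x_0,\argmin f)$. By \eqref{eq:energy}, $-\dot E/F(E)\le\Lambda\|\dot x\|$ while $E>0$. Integration gives $\ell(E_0)\le\Lambda L$.

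\emph{Upper bound.} Assume that $\ell(E_0)<\infty$. The solution is at rest once $E=0$, so it suffices to bound the length on an interval $[0,T]$ with $E(T)>0$.

\emph{Step 1: sampling.} Set $t_0=0$, and write $E_i,\kappa_i,\lambda_i$ for the values at $t_i$. Let $t_{i+1}$ be the first time in $[t_i,T]$ at which $E=E_i-\kappa_i/A$. If there is none, set $N=i$ and $t_{N+1}=T$, and stop. Applying \eqref{eq:P1} to a minimizer shows that $\kappa$ is bounded away from zero on $[0,T]$, so the procedure does stop. By Lemma~\ref{lem:step}, the length on $[t_i,t_{i+1}]$ is at most $2\lambda_i$.

\emph{Step 2: blocks.} We group these intervals into consecutive blocks $[t_a,t_b]$, starting from $a=0$. Given $a$, let $b$ be the first index in $\{a+1,\dots,N\}$ for which at least one of the following holds:
\begin{align}
E_a-E_b&\ge2A\kappa_a,\label{eq:type1}\\
\kappa_bF(\kappa_b)&\le\tfrac12\kappa_aF(\kappa_a).\label{eq:type2}
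\end{align}
If there is no such index, set $b=N+1$ and call the block \emph{final}.

For $a\le i<b$ we have $F(\kappa_i)\ge F(\kappa_a)/2$. This follows from monotonicity if $\kappa_i\ge\kappa_a$, and from the failure of \eqref{eq:type2} otherwise. The length on $[t_a,t_{b-1}]$ is therefore at most
\[
\sum_{i=a}^{b-2}\frac{2A(E_i-E_{i+1})}{F(\kappa_i)}
\le\frac{4A(E_a-E_{b-1})}{F(\kappa_a)}\le8A^2\lambda_a.
\]
By \eqref{eq:P2}, $\kappa_{b-1}\le9A^2\kappa_a$, so $2\lambda_{b-1}\le36A^2\lambda_a$. Hence the length on the block is at most $M\lambda_a$, where $M=44A^2$. For the final block this is at most $M\ell(E_0)$. For every other block, \eqref{eq:P2} gives $\kappa_b\le(1+M)\kappa_a$.

\emph{Step 3: a potential.} Define
\[
\Psi(e)=2\ell(e)-e/F(e),
\]
so that $0\le\Psi\le2\ell(E_0)$ on $(0,E_0]$. Let $0<e'\le e$, and put $u=e'/e$ and $w=F(e')/F(e)$. Since $\ell(e)-\ell(e')\ge(e-e')/F(e)$ and $w+1/w\ge2$,
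\begin{align}
\Psi(e)-\Psi(e')&\ge\frac e{F(e)}\Bigl(1-2u+\frac uw\Bigr)\notag\\
&\ge\frac e{F(e)}(1-uw).\label{eq:Psi}
\end{align}
In particular, $\Psi$ is nondecreasing.

If \eqref{eq:type2} holds, then $\kappa_b<\kappa_a$, and \eqref{eq:Psi} gives $\Psi(\kappa_a)-\Psi(\kappa_b)\ge\lambda_a/2$.

If \eqref{eq:type1} holds, then \eqref{eq:P1} shows that every $z$ with $f(z)\le E_b$ satisfies $\|z-x(t_a)\|\ge\lambda_a$. In this case the potential may increase, but
\[
\Psi(\kappa_b)\le2\ell((1+M)\kappa_a)\le\Psi(\kappa_a)+(2M+1)\lambda_a.
\]
In both cases we obtain
\begin{multline}\label{eq:block}
\lambda_a\le2\bigl(\Psi(\kappa_a)-\Psi(\kappa_b)\bigr)\\
+(4M+3)\dist\bigl(x(t_a),\{f\le E_b\}\bigr).
\end{multline}

\emph{Step 4: summation.} Let $0=a_0<\dots<a_J$ be the starting indices of the blocks. Put $\xi_j=x(t_{a_j})$ and $Z_j=\{f\le E_{a_j}\}$. These convex sets are nested, and $Z_j$ contains both $\xi_j$ and $\argmin f$. Summing \eqref{eq:block}, we find that the length on $[0,t_{a_j}]$ is at most
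\begin{equation}\label{eq:sum}
M(4M+3)\sum_{i<j}\dist(\xi_i,Z_{i+1})+4M\ell(E_0).
\end{equation}
This length dominates $\sum_{i<j}\|\xi_{i+1}-\xi_i\|$, so \eqref{eq:hyp} holds. Proposition~\ref{prop:geo}, with $z$ the minimizer nearest to $x_0$, gives
\[
\sum_{i<J}\dist(\xi_i,Z_{i+1})\le\sum_{i<J}\|\xi_{i+1}-\xi_i\|
\le C(n,\Lambda)R_0.
\]
Insert this in \eqref{eq:sum} with $j=J$ and add the final block.
\end{proof}

\begin{remark}
For \eqref{eq:classical} we may take $\Lambda=2$ and $F(e)=\sqrt{2e/\tau}$. The length is then comparable to $\dist(x_0,\argmin f)+\sqrt{\tau E_0}$, with constants depending only on $n$. Our upper constant grows very quickly with $n$, and we have not tried to optimize it. Some dependence on $n$ is already unavoidable for the gradient flow \cite{gbr}.
\end{remark}

For isotropic systems there is a dimension-free substitute for \eqref{eq:main}, which bounds the length traveled while moving away from a minimizer. The idea is to divide the cross term by the largest momentum that the current energy allows.

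\begin{theorem}\label{thm:iso}
Let Assumption~\ref{ass} hold with a real Hilbert space $\cH$ in place of $\bR^n$. Suppose that $k=h\circ\|\cdot\|$, that $D(p)$ is always a nonnegative multiple of $p$, and that $\ell(E_0)<\infty$. Then, for every global solution of \eqref{eq:S} and every $z\in\argmin f$,
\begin{equation}\label{eq:out}
\int_{\{\langle\dot x,x-z\rangle>0\}}\!\!\|\dot x\|\,dt
\le2\|x_0-z\|+3\cdot4^\Lambda\ell(E_0).
\end{equation}
Moreover, $x(t)$ converges weakly to a minimizer of $f$.
\end{theorem}
\begin{proof}
Here $\rho=h^{-1}$ is finite, and the proof of Proposition~\ref{prop:basic} applies unchanged to global solutions. We work on the interval where $E>0$, after which the solution is at rest. Put $\varrho(t)=h^{-1}(E(t))\ge\|p(t)\|$. From
\[
h'(\varrho)\dot\varrho=\dot E=-\|D(p)\|h'(\|p\|)
\]
we obtain $-\dot\varrho\le\|D(p)\|$.

The function $u=\langle p,x-z\rangle$ has the same sign as $\langle\dot x,x-z\rangle$. At times when $u>0$,
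\[
\langle D(p),x-z\rangle=\|D(p)\|\,u/\|p\|\ge-\dot\varrho\,u/\varrho.
\]
Convexity of $h$ gives $f(x)=h(\varrho)-h(\|p\|)\ge\|\dot x\|(\varrho-\|p\|)$. Let $Q$ be the set of times with $\|p\|\ge\varrho/4$. By \eqref{eq:cross}, whenever $u>0$,
\begin{align*}
\frac d{dt}\frac u\varrho
&\le\frac{\|p\|\|\dot x\|-f(x)}{\varrho}
\le\|\dot x\|\Bigl(\frac{2\|p\|}\varrho-1\Bigr)\\
&\le\|\dot x\|\bigl(-\tfrac12+\tfrac32\mathbf 1_Q\bigr).
\end{align*}
The function $u_+/\varrho$ is locally Lipschitz and nonnegative, and its initial value is at most $\|x_0-z\|$. Integrating its derivative yields
\[
\int_{\{u>0\}}\|\dot x\|\le2\|x_0-z\|+3\int_Q\|\dot x\|.
\]
By \eqref{eq:a}, $sh'(s)\le\Lambda h(s)$ for $s\le\varrho(0)$. Hence $k\ge4^{-\Lambda}E$ on $Q$, and \eqref{eq:energy} gives
\[
\int_Q\|\dot x\|\le\int_0^{E_0}\frac{de}{F(4^{-\Lambda}e)}\le4^\Lambda\ell(E_0).
\]
This proves \eqref{eq:out}.

Thus $\|x(t)-z\|$ has finite positive variation, and so it converges, for every minimizer $z$. In particular $x$ is bounded, so $E\to0$, and every weak sequential cluster point of $x$ is a minimizer. By Opial's lemma \cite{opial}, these two properties imply weak convergence to a minimizer.
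\end{proof}

When the stopping distance is infinite, convergence itself can fail. The example is essentially Haraux's \cite{haraux}.

\begin{proposition}\label{prop:fail}
Let Assumption~\ref{ass} hold with $f(x)=(\|x\|-1)_+^3$ and $\ell(E_0)=\infty$. Suppose that $\nabla k$ and $D$ map a line through the origin into itself, and that $x_0$ and $p_0$ lie on this line. Then \eqref{eq:S} has a solution that crosses the unit ball infinitely often.
\end{proposition}
\begin{proof}
Solve \eqref{eq:S} on the line, which we identify with $\bR$. The solution is bounded because $f$ is level-bounded, and it has infinite length by Theorem~\ref{thm:main}. Hence $E$ never vanishes, and $p$, which has the sign of $\dot x$, changes sign at arbitrarily large times. At a zero of $p$ we have $f(x)=E>0$ and $\dot p=-f'(x)\neq0$. So $p$ turns negative only where $x>1$, and turns positive only where $x<-1$.
\end{proof}

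\section{Momentum flow and heavy ball flow}\label{sec:ref}
We now express the criterion through the reference function. Let $g\in\cC^1(\bR^n)$ be even and convex, with $g(0)=0<g(v)$ for $v\neq0$. We call $g$ \emph{balanced} if there are $R>0$ and $B\ge2$ such that
\begin{equation}\label{eq:bal}
g(u)\le Bg(v)\quad\text{whenever }\|u\|\le2\|v\|\le R.
\end{equation}
By compactness, \eqref{eq:bal} then holds for every $R$, with $B$ depending on $R$. Put $\bar g(s)=\max_{\|v\|\le s}g(v)$. This function is convex and strictly increasing, and $\bar g(s)/s\to0$ as $s\to0$.

\begin{theorem}\label{thm:test}
For the momentum flow \eqref{eq:M}, let
\[
g=\phi^*,\qquad \mathcal I=\int_0^1\frac{\bar g(s)}{s^2}\,ds.
\]
For the heavy ball flow \eqref{eq:HB}, let
\[
g=\phi,\qquad \mathcal I=\int_0^1\frac{s^2}{\bar g(s)}\,ds.
\]
Suppose that $g$ is balanced, and consider convex $\cC^1$ costs that have a minimizer. For every $\tau>0$, the following hold.
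\begin{enumerate}
\item[(i)] If $\mathcal I<\infty$, then for every cost, every trajectory has finite length and converges to a minimizer.
\item[(ii)] If $\mathcal I=\infty$, then for every cost, every trajectory with $E_0>0$ has infinite length. If $g$ is also isotropic or separable, some level-bounded $\cC^2$ cost has a nonconvergent trajectory.
\item[(iii)] Let $g$ be isotropic on a Hilbert space $\cH\ne\{0\}$. Then all global trajectories converge weakly, for all costs, if and only if $\mathcal I<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
On any fixed ball, \eqref{eq:bal} gives
\[
g(v)\le\bar g(\|v\|)\le\bar g(2\|v\|)\le Bg(v).
\]
Convexity gives $\langle\nabla g(v),v\rangle\ge g(v)$, and also $s\|\nabla g(v)\|\le\bar g(2s)$ for $s\ge\|v\|$. Taking $s=\max\{\|u\|,\|v\|\}$, we obtain
\begin{equation}\label{eq:gg}
\|u\|\|\nabla g(v)\|\le B\max\{g(u),g(v)\}.
\end{equation}
We check Assumption~\ref{ass} with $\Lambda=B^2$, using a ball that contains $p/\tau$ whenever $k(p)\le E_0$.

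For \eqref{eq:M}, take $p=-\tau y$ and
\[
k(p)=\tau g(p/\tau),\quad D(p)=p/\tau,\quad F(e)=\frac{\bar g^{-1}(e/\tau)}B.
\]
Then \eqref{eq:a} follows from \eqref{eq:gg}. With $v=p/\tau$, concavity of $\bar g^{-1}$ gives
\[
\bar g^{-1}(g(v))\le\|v\|\le B\bar g^{-1}(g(v)).
\]
Together with $\langle v,\nabla g(v)\rangle\ge\|v\|\|\nabla g(v)\|/B$, this proves \eqref{eq:b} and \eqref{eq:c}. The substitution $e=\tau\bar g(s)$ turns $de/F(e)$ into $B\tau\bar g'(s)\,ds/s$. Since $\bar g(s)\le s\bar g'(s)\le\bar g(2s)$ almost everywhere, $\ell(E_0)$ is finite exactly when $\mathcal I$ is.

For \eqref{eq:HB}, take $p=\tau\dot x$ and
\[
k(p)=\frac{\|p\|^2}{2\tau},\quad D(p)=\nabla g(p/\tau),\quad
F\Bigl(\frac{\tau s^2}2\Bigr)=\frac{\bar g(s)}{Bs}.
\]
Here \eqref{eq:a} is immediate. With $v=p/\tau$ and $s=\|v\|$, the bounds $\langle\nabla g(v),v\rangle\ge\bar g(s)/B$ and $\|\nabla g(v)\|\le B\bar g(s)/s$ are \eqref{eq:b} and \eqref{eq:c}. Now $de/F(e)=B\tau s^2\,ds/\bar g(s)$, so again $\ell(E_0)$ is finite exactly when $\mathcal I$ is.

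Items (i) and (ii) follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:fail}, since the gradient of an isotropic or separable $g$ preserves each coordinate axis. For isotropic $g$, the verification above is also valid in $\cH$. Item (iii) then follows from Theorem~\ref{thm:iso} and the example in (ii), which stays on a line.
\end{proof}

\begin{remark}
Condition \eqref{eq:bal} holds whenever $g(v)\asymp\|v\|^a$ near the origin for some $a>1$. This includes isotropic, separable and spectral functions built from a scalar kernel of that order. Examples of the resulting preconditioners are $y/(\|y\|+\varepsilon)$, coordinatewise $\tanh$, and hard clipping of coordinates or singular values. If $\phi$ is $\mu$-strongly convex, as assumed in \cite{source}, then $\phi^*\le\|\cdot\|^2/(2\mu)$, so the test for \eqref{eq:M} is always passed. For \eqref{eq:HB} with $\phi\asymp\|\cdot\|^r$ and $r>1$, the test reads $r<3$. At the threshold, $\phi(v)\asymp\|v\|^3\log^b(1/\|v\|)$ passes exactly when $b>1$.
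\end{remark}

Finite length also gives rates. Item (ii) below is a second-order counterpart of the $1/t$ bound in \cite{source}, without isotropy or level-boundedness.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:test} on $\bR^n$, let $r>1$. For \eqref{eq:M}, suppose that $\phi^*\asymp\|\cdot\|^{r/(r-1)}$ near $0$. For \eqref{eq:HB}, suppose that $\phi\asymp\|\cdot\|^r$ near $0$ and that $r<3$. Then the following hold.
\begin{enumerate}
\item[(i)] $f(x(t))-\min f=o(t^{1-r})$ as $t\to\infty$.
\item[(ii)] If $r=2$, then for all $t>0$,
\[
f(x(t))-\min f\le C\,\frac{\dist(x_0,\argmin f)^2+\tau E_0}{t},
\]
where $C$ depends only on $n$, $\phi$ and an upper bound for $E_0/\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $z=\lim x(t)$. Along the solution,
\[
F(k)\asymp\|\dot x\|^{r-1},\quad
\|p\|\asymp\tau\|\dot x\|^a,\quad k\asymp\tau\|\dot x\|^{a+1},
\]
where $a=r-1$ for \eqref{eq:M} and $a=1$ for \eqref{eq:HB}. In both cases $a+1>r-1$.

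``(i)'': Let $L_t$ be the length on $[t,\infty)$. We may assume that $L_t>0$, since otherwise $E(t)=0$. Put $N=6\Lambda4^{r-1}$ and $s=NL_t/t$, so that $s=o(1/t)$. The set $Q$ of times in $[t,4t]$ with $\|\dot x\|>s$ has measure at most $t/N$. Using also \eqref{eq:energy},
\[
\int_Qk\le\frac{tE(t)}N,\qquad
L_t\int_QF(k)\le\frac{L_tE(t)}s=\frac{tE(t)}N.
\]
Choose $t'\in[t,2t]\setminus Q$ and $t''\in[3t,4t]\setminus Q$. Integrating \eqref{eq:virial} between these times gives
\[
tE(4t)\le C(L_ts^a+ts^{a+1}+tL_ts^{r-1})+\frac{3\Lambda tE(t)}N.
\]
The locally bounded function $w(t)=t^{r-1}E(t)$ therefore satisfies $w(4t)\le w(t)/2+o(1)$. Hence $w(t)\to0$.

``(ii)'': Let $L$ be the total length. We have $\|p\|\le C\sqrt{\tau E_0}$, $k\le\|p\|\|\dot x\|$ and $F(k)\le C\|\dot x\|$. Integrating \eqref{eq:virial} over $[0,t]$ gives $tE(t)\le CL(L+\sqrt{\tau E_0})$. Since $\ell(E_0)\le C\sqrt{\tau E_0}$, the claim follows from \eqref{eq:main}.
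\end{proof}

\section{Conclusion}
We determined the length of inertial preconditioned trajectories on convex costs, up to constants that do not depend on the cost. For balanced reference functions, one scalar integral decides whether the length is finite. In the isotropic case, the same integral decides weak convergence in Hilbert spaces. Our analysis does not cover unbalanced reference functions, discrete-time methods, or the equation $\tau\ddot x+\dot x+\nabla\phi^*(\nabla f(x))=0$, which preconditions before averaging and is not of the form \eqref{eq:S}. The optimal dependence of \eqref{eq:main} on the dimension also remains to be found.

\end{document}
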